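# The Price of Ill-Conditioning in Differentially Private Sparse Optimization with Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for differentially private (DP) sparse learning usually contain a power of the restricted condition number $\kappa=\gamma/\mu$, which is then treated as a constant. For gradients with coordinate-wise second moment $\tau$, Hu, Ni, Xiao and Wang obtained excess population risk $\tilde O(\frac{\kappa^4\tau s^{3/2}}{\mu n\epsilon})$ against the best $s$-sparse vector. We ask whether $\kappa$ belongs to their algorithm or to the problem. We show that it belongs to the problem. In the high dimensional regime, the minimax excess risk in the $(\epsilon,\delta)$-DP model is
$$\Theta\Big(\frac{\tau s\log d}{\mu n\epsilon}\cdot\min\Big\{\sqrt{\kappa s\log\tfrac1\delta},\ s\Big\}\Big),$$
where $d$ is the dimension and $\kappa$ is the restricted condition number of the population risk. Thus the error grows like $\sqrt\kappa$ until $\kappa\approx s/\log\frac1\delta$. Beyond that point, approximate DP is no better than pure DP. The first branch is attained in polynomial time with an $O(\kappa s)$-sparse output, and no algorithm attains it with a much sparser output. The lower bound holds for all private algorithms, including inefficient ones with dense outputs. On the same instances, a non-private estimator has error $O(\frac{\tau s\log d}{\mu n})$ for every $\kappa$.

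## 1 Introduction

Sensitive data often have many more attributes than records, and the attributes often have heavy tails. The error of general private optimization methods is polynomial in the dimension, so some structure is needed. The most common choice is to compete only with sparse vectors.

Hu, Ni, Xiao and Wang [21] began the study of this problem for heavy-tailed data. They assume restricted strong convexity $\mu$, restricted smoothness $\gamma$, and a bound $\tau$ on the second moment of each gradient coordinate. With $\kappa=\gamma/\mu$, their private iterative hard thresholding method returns an $O(\kappa^2s)$-sparse vector whose risk exceeds that of the best $s$-sparse vector by
$$\tilde O\Big(\kappa^4\cdot\frac{\tau s^{3/2}\log d\,\sqrt{\log(1/\delta)}}{\mu n\epsilon}\Big).$$
Their lower bound, $\Omega(\tau\min\{s\log d,\log\frac1\delta\}/(n\epsilon))$, comes from mean estimation, where $\kappa=1$.

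There are good reasons to suspect that the factor $\kappa^4$ is an artifact. In non-private sparse regression, ill-conditioning hurts efficient sparse estimators [36] but not the minimax prediction error [27]. In dense private convex optimization, the optimal rates do not depend on smoothness [3]. This leads to our question: *when sparsity and privacy are combined, does ill-conditioning cost samples?* We show that it does, and we determine the cost. Our contributions are as follows.

1. We give a polynomial time $(\epsilon,\delta)$-DP algorithm that lowers $\kappa^4$ to $\sqrt\kappa$ and lowers the output sparsity to $O(\kappa s)$. We also give an inefficient $\epsilon$-DP algorithm with error $\tilde O(\frac{\tau s^2}{\mu n\epsilon})$ for every $\kappa$.

2. Our main result is a lower bound that matches the better of these two algorithms up to a constant factor. The match includes the factors $\log d$ and $\sqrt{\log(1/\delta)}$. To our knowledge, this is the first lower bound for private sparse learning that grows with $\kappa$ when $\mu$, $\tau$ and $s$ are fixed.

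3. We identify the source of the cost. Any algorithm whose output has at most $s\min\{\kappa/1024,s\}$ nonzero entries has error quadratic in $s$. A non-private algorithm avoids this by returning a dense vector. A private algorithm cannot afford to do so.

All proofs are in the Appendix. We have not optimized constants.

## 2 Related Work

Private stochastic convex optimization with heavy-tailed gradients was introduced in [33], following work on private mean estimation [8]. For the dense problem, optimal or nearly optimal rates are known under approximate DP [3] and pure DP [24]. Under coordinate-wise second moments, Kamath, Liu and Zhang [22] show that the private error for well-conditioned losses scales as $d^{3/2}/n$ under concentrated DP. They also show that mean estimation under pure DP has squared error of order $d^2/(n\epsilon)$. Setting $d=s$ gives the exponents $3/2$ and $2$. What is new here is that, within approximate DP, the condition number moves the rate from the first exponent to the second.

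For private sparse learning, Kifer, Smith and Thakurta [23] select a support with the exponential mechanism. Later methods use hard thresholding [14, 15, 34] or greedy coordinate descent [26]. Heavy-tailed responses in linear models are treated in [16, 32], and heavy-tailed sparse means in [20]. The lower bounds in [14, 15, 21] are for well-conditioned models. Over the $\ell_1$ ball, smoothness does affect the private rate [2, 31]. However, the non-smooth lower bound of [2] has a dense minimizer, so it does not apply to a comparator of fixed sparsity.

Our algorithms combine several known ideas. The first uses the forward and backward steps of the stagewise Lasso [37], the trimmed Lasso penalty [10], and continuation in the penalty level [35]. It reuses data through votes among blocks, as in [19]. Without noise or privacy, output sparsity $O(\kappa s)$ was obtained earlier by Axiotis and Sviridenko [5]. The second algorithm is a private median-of-means tournament [25], followed by a step in the style of Audibert's star algorithm [4].

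One half of our lower bound is a fingerprinting argument [13]. It uses the Beta prior of [30] and gains the factor $\sqrt{\log(1/\delta)}$ from group privacy, as in [29]. The other half uses losses indexed by random subsets of a code, in the spirit of Feldman's overfitting example [18] and of lower bounds for private selection [6]. It also uses lossless expanders, much as in [11]. The new step is to combine the two halves so that a single instance defeats both sparse and dense outputs.

## 3 Preliminaries

**Notations:** A vector is $k$-sparse if it has at most $k$ nonzero entries. For $S\subseteq[d]$, the vector $w_S$ agrees with $w$ on $S$ and is zero elsewhere. For a set $B$ of records, $\hat L(w,B)$ is the average of $\ell(w,z)$ over $z\in B$. Logarithms are natural, $d\ge2$, and $0<\epsilon\le1$.

**Definition 1 (Differential Privacy [17]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record. It is $\epsilon$-DP if this holds with $\delta=0$.

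**Lemma 1 (Exponential Mechanism [17]).** Let $u$ be a score on a finite set $\mathcal R$ that changes by at most $1$ between neighboring datasets. Sampling $r\in\mathcal R$ with probability proportional to $e^{\epsilon_0u(r)/2}$ is $\epsilon_0$-DP. With probability at least $1-\zeta$, the sampled score is within $\frac2{\epsilon_0}\log\frac{|\mathcal R|}\zeta$ of the maximum.

An algorithm is $\rho$-zCDP if, for every $\alpha>1$, the Rényi divergence of order $\alpha$ between its outputs on neighboring datasets is at most $\rho\alpha$.

**Lemma 2 ([12]).** An adaptive composition of $K$ mechanisms, each $\epsilon_0$-DP, is $\frac{K\epsilon_0^2}2$-zCDP. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. On datasets that differ in $l$ records, its outputs have Rényi divergence of order $\alpha$ at most $\rho l^2\alpha$.

**Definition 2 (Sparse Optimization).** We are given $n$ i.i.d. records from a distribution $\mathcal D$. Let $L_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)$, and let $w^*$ minimize $L_{\mathcal D}$ over $s$-sparse vectors. The excess population risk of $w\in\mathbb R^d$ is $L_{\mathcal D}(w)-L_{\mathcal D}(w^*)$.

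As in [21], the output need not be $s$-sparse, and $w^*$ need not be a global minimizer.

**Assumption 1.** The loss is continuously differentiable in $w$. There are known parameters $0<\mu\le\gamma$, $\tau$ and $\Delta$, with $\kappa=\gamma/\mu$, such that the following hold for all $66\kappa s$-sparse $w,w'$.

1. $\frac\mu2\|w'-w\|_2^2\le L_{\mathcal D}(w')-L_{\mathcal D}(w)-\langle\nabla L_{\mathcal D}(w),w'-w\rangle\le\frac\gamma2\|w'-w\|_2^2$.
2. $\mathbb E\nabla\ell(w,z)=\nabla L_{\mathcal D}(w)$, and $\mathrm{Var}(\nabla_j\ell(w,z))\le\tau$ for each $j\in[d]$.
3. $L_{\mathcal D}(0)-L_{\mathcal D}(w^*)\le\Delta$.

The parameter $\Delta$ enters only through logarithms of $R=2+\gamma n\Delta/\tau$.

**Remark 1.** This is Assumption 4 of [21], with two relaxations. First, we bound variances rather than raw second moments, because strong convexity makes the mean gradient unbounded. A raw bound at $w=0$ implies item 3 with $\Delta=\tau s/\mu$. Second, we require smoothness of the population risk rather than of each loss. With unbounded features, as in the logistic regression example of [21], only the population version holds. Remark 4 discusses the per-record version.

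## 4 Heavy-tailed Sparse Optimization with a Large Condition Number

### 4.1 A Private Stagewise Method

The analysis of hard thresholding in [21] keeps $\Theta(\kappa^2s)$ coordinates and pays for the noise in each of them. Our method makes $O(\kappa s)$ private choices per stage and pays for the noise in only $2s$ coordinates. Define
$$\sigma(w)=\min_{|S|\le s}\|w_{S^c}\|_1,\qquad \Phi_\lambda(w)=L_{\mathcal D}(w)+\lambda\sigma(w).$$
The penalty $\sigma$ vanishes at $w^*$. The algorithm decreases $\Phi_\lambda$ by coordinate steps of a fixed length, and then halves $\lambda$. Each step is chosen by a vote among blocks of records, so no gradient has to be truncated.

For a failure probability $\zeta\in(0,1)$, set
$$H=\lceil\log_2R\rceil,\qquad K=\lceil512\kappa s\rceil,\qquad\Lambda=\log\frac{3H}{\zeta\delta},\qquad\epsilon_0=\frac\epsilon{\sqrt{8K\Lambda}},$$
$$M=\Big\lceil\frac{16}{\epsilon_0}\log\frac{9HKd}\zeta\Big\rceil,\qquad\lambda_0=2^{10}\sqrt{\frac{2M\tau}n}.$$

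> **Algorithm 1: Private Trimmed Stagewise Descent**
>
> 1. Set $w=0$.
> 2. **For** $i=H-1,\dots,0$:
>    - Set $\lambda=2^i\lambda_0$ and $h=\lambda/(4\gamma)$. Take $M$ disjoint blocks of unused records, each of size $\lceil4^{-i}n/(2M)\rceil$.
>    - **Repeat** at most $K$ times:
>      - For $\xi\in\{\pm e_1,\dots,\pm e_d\}$, let $u(\xi)$ be the number of blocks $B$ with $\langle\nabla\hat L(w,B),\xi\rangle+\frac\lambda h\big(\sigma(w+h\xi)-\sigma(w)\big)\le-\frac38\lambda$. Let $u(\mathsf{stop})=M/2$.
>      - Run the exponential mechanism with score $u$ and budget $\epsilon_0$.
>      - If it selects $\mathsf{stop}$, end this stage. If it selects $\xi$, set $w\leftarrow w+h\xi$.
>      - If $\|w\|_0\ge s+64\kappa s$, **return** $w$.
> 3. **Return** $w$.

The algorithm uses at most $\frac23n+MH$ records, so we assume $n\ge3MH$. It evaluates $O(\kappa sn)$ gradients and runs in time polynomial in $n$, $d$ and $\kappa$.

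**Theorem 1.** For any $0<\delta<1$, Algorithm 1 is $(\epsilon,\delta)$-DP.

**Theorem 2.** Under Assumption 1, the output $w$ of Algorithm 1 is $66\kappa s$-sparse. With probability at least $1-\zeta$,
$$L_{\mathcal D}(w)-L_{\mathcal D}(w^*)\le O\Big(\frac{\tau s\sqrt{\kappa s\log\frac{3H}{\zeta\delta}}\ \log\frac{d\kappa H}\zeta}{\mu n\epsilon}\Big).$$

**Remark 2.** Compared with Theorem 8 of [21], this saves a factor $\kappa^{7/2}\log n$. The individual losses need not be convex.

### 4.2 Removing the Condition Number

For large $\kappa$ it is better to choose among all supports at once. Let $\mathcal N$ be the set of $s$-sparse vectors whose entries are multiples of $\sqrt{\tau/(\gamma\mu n)}$ and have magnitude at most $\sqrt{2\Delta/\mu}$. Then $|\mathcal N|\le(3dR)^s$. In this subsection, set
$$M=\Big\lceil\frac{30}\epsilon\log\frac{4|\mathcal N|}\zeta\Big\rceil,\qquad\beta=\sqrt{\frac{128\,s\tau M}n},$$
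and assume $n\ge2M$.

For a function $g(v,z)$, the procedure $\mathrm{Select}(g)$ takes $M$ blocks of $\lfloor n/(2M)\rfloor$ unused records each. Write $\hat g(v,B)$ for the average over a block. The procedure runs the exponential mechanism on $\mathcal N$ with budget $\epsilon$ and score
$$u(v)=-\max_{v'\in\mathcal N}\#\big\{B:\ \hat g(v,B)-\hat g(v',B)>\beta\|v-v'\|_2\big\}.$$
The error of one selection grows with the distance from the selected point to $w^*$. A second selection uses strong convexity to cancel this term.

> **Algorithm 2: Private Two-Round Tournament**
>
> 1. Let $v^1=\mathrm{Select}(\ell)$.
> 2. Let $v^2=\mathrm{Select}(g)$, where $g(v,z)=\ell(\frac{v^1+v}2,z)+\frac\mu{16}\|v-v^1\|_2^2$.
> 3. **Return** $w=(v^1+v^2)/2$.

**Theorem 3.** Algorithm 2 is $\epsilon$-DP and its output is $2s$-sparse. Under Assumption 1, with probability at least $1-\zeta$,
$$L_{\mathcal D}(w)-L_{\mathcal D}(w^*)\le O\Big(\frac{\tau s\,(s\log(dR)+\log\frac1\zeta)}{\mu n\epsilon}\Big).$$

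## 5 Lower Bounds

### 5.1 The Minimax Rate

Throughout this section, $C_0$ is a sufficiently large absolute constant, and we work in the regime
$$d\ge16,\quad C_0\log\log d\le s\le d^{1/4},\quad\kappa\ge2,\quad n\epsilon\ge s\log d,\quad0\le\delta\le n^{-2}.\tag{1}$$
The hard instances belong to the following class, which is more restrictive than Assumption 1 in both convexity and moments.

**Assumption 2.** We have $\ell(w,z)=\frac\mu2\|w\|_2^2+g(w,z)$. The function $g(\cdot,z)$ is convex and $G(z)$-Lipschitz in the $\ell_1$ norm, and $\mathbb E\,G(z)^2\le\tau$.

**Theorem 4.** Under (1), there is a loss $\ell$ with the following property. For every $(\epsilon,\delta)$-DP algorithm with output $w\in\mathbb R^d$, there is a distribution $\mathcal D$ that satisfies Assumption 1 with $\Delta=\tau s/\mu$ and Assumption 2, such that with probability at least $3/4$,
$$L_{\mathcal D}(w)-L_{\mathcal D}(w^*)\ge\Omega\Big(\frac{\tau s\log d}{\mu n\epsilon}\min\Big\{\sqrt{\kappa s\log\tfrac1\delta},\ s\Big\}\Big).$$
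For $\delta=0$ the minimum equals $s$.

The instance has two kinds of informative records. A record of the first kind gives a linear reward. A record of the second kind charges a smoothed $\ell_1$ penalty, with a discount on a random subfamily of an exponentially large family of supports. Some support is discounted by all of these records, and the comparator earns its profit there.

Now split the output into its $k$ largest coordinates and the rest, where $k\approx\kappa s$ in the first branch of the bound. A private algorithm cannot find supports that most records discount, so it pays nearly the full penalty on the largest coordinates. It can obtain the discount on the rest by spreading its weight over many supports. However, fingerprinting shows that such a spread-out vector earns almost no reward. Smoothing the penalty changes this accounting by an amount proportional to $k/\gamma$, while the comparator's profit is proportional to $s/\mu$. This is how $\kappa$ enters.

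**Corollary 1.** Assume (1), $\Delta=\tau s/\mu$ and $n,\kappa\le d^{O(1)}$. Assume also that $n\epsilon\ge Cs\log^2d$ for a large enough constant $C$. The smallest excess population risk that an $(\epsilon,\delta)$-DP algorithm can guarantee with probability $2/3$ under Assumption 1 is
$$\Theta\Big(\frac{\tau s\log d}{\mu n\epsilon}\min\Big\{\sqrt{\kappa s\log\tfrac1\delta},\ s\Big\}\Big).$$

Indeed, here $\log R=O(\log d)$, so $H=O(\log d)=O(n)$. We use Theorem 2 if $\kappa\log\frac1\delta\le s$ and Theorem 3 otherwise.

**Remark 3.** The effect is not special to heavy tails. Rescaling the same instance makes $G(z)\le G$ for every record. The resulting lower bound is $\Omega\big(\frac{G^2s^2\log^2d}{\mu n^2\epsilon^2}\min\{\kappa\log\frac1\delta,s\}\big)$.

**Remark 4.** Suppose every loss $\ell(\cdot,z)$ must be $\gamma$-smooth, as in the wording of Assumption 4 of [21]. Then Theorem 4 holds with $\kappa$ replaced by $\kappa'=c\kappa s\log d/(n\epsilon)$ for an absolute constant $c>0$, provided $\kappa'\ge2$. In particular, for large $\kappa$ it holds in full when $n\epsilon=\Theta(s\log d)$. So even in this smaller class, a bound of order $1/(n\epsilon)$ that is valid throughout (1) cannot have a smaller coefficient. We do not determine the rate for this class when $n\epsilon\gg s\log d$.

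### 5.2 The Roles of Sparsity and Privacy

Algorithm 1 uses $O(\kappa)$ times more coordinates than the comparator. This is necessary for any improvement over the rate of Algorithm 2.

**Theorem 5.** Assume (1). For algorithms whose output is always $s\min\{\kappa/1024,s\}$-sparse, the bound in Theorem 4 can be replaced by $\Omega(\frac{\tau s^2\log d}{\mu n\epsilon})$. With $\epsilon=1$, this bound holds even if the algorithm is not private.

In contrast, $\kappa$ is harmless when the algorithm is required to be neither sparse nor private. We show this with a variant of the $k$-support norm [1]. Let $q=1+1/\log d$ and
$$\psi(w)=\frac\mu2\inf\Big\{\sum_j\frac{w_j^2}{\pi_j}:\ \pi\in(0,1]^d,\ \sum_j\pi_j^q\le s\Big\}.$$

**Theorem 6.** Under Assumption 2 alone, the minimizer of $\psi(w)+\frac1n\sum_ig(w,z_i)$ has excess population risk $O(\frac{\tau s\log d}{\mu n})$ with probability at least $0.99$.

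## 6 Conclusion

We determined the minimax excess risk of private sparse optimization with heavy-tailed gradients as a function of the restricted condition number. Approximate DP improves on pure DP by a factor of about $\sqrt{s/(\kappa\log(1/\delta))}$ when this quantity exceeds one. Otherwise it gives no improvement.

Several questions remain open. The hard losses are not generalized linear, and their global minimizers need not be sparse, so either restriction may allow a better rate. The case of per-record smoothness with very large $n$ is also unresolved. Finally, Algorithm 2 takes exponential time, and we do not know the best polynomial time rate for $\kappa>s$.

## A Omitted Proofs

We write $L=L_{\mathcal D}$ and $L^*=L(w^*)$.

### A.1 Proofs of the Upper Bounds

**Proof of Theorem 1.** Each record lies in at most one block of one stage. Replacing that block changes every score by at most $1$. By Lemmas 1 and 2, the stage is $\rho$-zCDP with $\rho=K\epsilon_0^2/2=\epsilon^2/(16\Lambda)$. Earlier stages do not use the record, and later stages are post-processing. Since $\Lambda\ge\max\{1,\log\frac1\delta\}$, we have $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon$. ∎

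The blocks are reused within a stage, so we need a version of the fact that privacy implies generalization.

**Lemma 3.** Let $B_1,\dots,B_M$ be i.i.d. blocks. Let $\mathcal A$ be $\rho$-zCDP with respect to replacing one block. Suppose every possible output of $\mathcal A$ is a set $E$ of blocks with $\Pr(B_1\in E)\le2^{-14}$. Let $N$ be the number of $i$ such that $B_i$ lies in the output. For every positive integer $l\le\min\{M/16,1/\rho\}$, we have $\Pr(N\ge M/8)\le e^{-l}$.

*Proof.* Fix a set $I$ of $l$ indices, and replace the blocks in $I$ by fresh copies. On the modified input, the output is independent of $(B_i)_{i\in I}$. It therefore contains all of them with probability at most $2^{-14l}$.

By Cauchy–Schwarz, $P(\mathcal E)\le(e^{D_2(P\|Q)}Q(\mathcal E))^{1/2}$ for any event $\mathcal E$. Apply this conditionally on both inputs, then use Lemma 2 and Jensen's inequality. On the original input, the output contains all of $(B_i)_{i\in I}$ with probability at most $e^{\rho l^2}2^{-7l}\le(e/128)^l$. Hence
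$$\mathbb E[N(N-1)\cdots(N-l+1)]\le(eM/128)^l.$$
When $N\ge M/8$, the product is at least $(M/16)^l$. Markov's inequality gives the bound $(e/8)^l\le e^{-l}$. ∎

**Proof of Theorem 2.** The return rule keeps every iterate $66\kappa s$-sparse, so Assumption 1 applies throughout. Since $h$ halves between stages, all iterates of a stage lie in $h\mathbb Z^d$.

*Step 1: the votes are reliable.* Fix a stage and condition on its starting point. Let $E_{w,j}$ be the set of blocks $B$ with $|\nabla_j\hat L(w,B)-\nabla_jL(w)|>\lambda/8$. For fixed $w$, the block average has variance at most $4^i\cdot2M\tau/n=2^{-20}\lambda^2$. By Chebyshev's inequality, $E_{w,j}$ has probability at most $2^{-14}$.

We use the monitor argument of [9]. For the analysis only, append one more exponential mechanism with budget $\epsilon_0$. It chooses among the at most $Kd$ sets $E_{w,j}$ with $w$ queried in this stage. The score of a set is the number of blocks it contains. The extended procedure is $\frac{\epsilon^2}{8\Lambda}$-zCDP. Each of the following statements fails with probability at most $\zeta/(3H)$.

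- The chosen set contains fewer than $M/8$ blocks. This is Lemma 3 with $l=\lceil\log(3H/\zeta)\rceil$.
- The score of the chosen set is within $M/8$ of the maximum, by Lemma 1.
- Every selection in the stage has score within $M/8$ of its maximum, by Lemma 1 and a union bound.

Assume that all three hold in every stage. Then each queried $E_{w,j}$ contains fewer than $M/4$ blocks. Define
$$S(\xi)=\langle\nabla L(w),\xi\rangle+\tfrac\lambda h\big(\sigma(w+h\xi)-\sigma(w)\big).$$
If $\xi$ is selected, at least $3M/8$ blocks vote for it. One of them is accurate to within $\lambda/8$, so $S(\xi)\le-\lambda/4$. If $\mathsf{stop}$ is selected, then for each $\xi$ at least $3M/8$ blocks do not vote for it. Hence $S(\xi)\ge-\lambda/2$ for all $\xi$.

*Step 2: each move makes progress.* By smoothness, a selected move satisfies
$$\Phi_\lambda(w+h\xi)-\Phi_\lambda(w)\le hS(\xi)+\frac{\gamma h^2}2\le-\frac{\lambda^2}{32\gamma}.\tag{2}$$

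*Step 3: stopping certifies accuracy.* Suppose $\mathsf{stop}$ is selected at $w$. Since $\sigma$ is $1$-Lipschitz in $\ell_1$, we get $\|\nabla L(w)\|_\infty\le\frac32\lambda$.

Let $T$ index the $s$ largest entries of $w$ in magnitude. If $j\notin T$ and $w_j\ne0$, then $|w_j|\ge h$. So the move $\xi=-\mathrm{sign}(w_j)e_j$ decreases $\sigma$ by $h$, and therefore $\mathrm{sign}(w_j)\nabla_jL(w)\le-\lambda/2$.

Put $v=w-w^*$ and $I=T\cup\mathrm{supp}(w^*)$, so that $|I|\le2s$ and $v_{I^c}=w_{I^c}$. Restricted strong convexity gives
$$L(w)-L^*\le\langle\nabla L(w),v\rangle-\frac\mu2\|v\|_2^2\le\frac32\lambda\|v_I\|_1-\frac\lambda2\|v_{I^c}\|_1-\frac\mu2\|v\|_2^2.$$
Since $\sigma(w)\le\|v\|_1$, it follows that
$$\Phi_{\lambda/2}(w)-L^*\le2\lambda\sqrt{2s}\,\|v\|_2-\frac\mu2\|v\|_2^2\le\frac{16s(\lambda/2)^2}\mu.\tag{3}$$

*Step 4: induction over stages.* We claim that each stage starts with $\Phi_\lambda(w)\le L^*+16s\lambda^2/\mu$. The first stage does, because $\Phi_\lambda(0)\le L^*+\Delta$ and $4^{H-1}\lambda_0^2\ge\mu\Delta$. By (2), the inequality persists during a stage. A stage can end in three ways.

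- It selects $\mathsf{stop}$. Then (3) is the claim for $\lambda/2$.
- It makes $K$ moves. Then (2) gives $\Phi_{\lambda/2}(w)\le\Phi_\lambda(w)\le L^*$, which implies the claim for $\lambda/2$.
- It returns because $\|w\|_0\ge s+64\kappa s$. Then $\lambda\sigma(w)\ge64\kappa s\lambda h=16s\lambda^2/\mu$, so $L(w)\le L^*$ and we are done.

After the last stage, $L(w)-L^*\le4s\lambda_0^2/\mu=2^{23}\tau sM/(\mu n)$. Substituting $M$ proves the theorem. ∎

**Proof of Theorem 3.** The score in Select has sensitivity $1$, and the two calls use disjoint records. So the algorithm is $\epsilon$-DP.

Fix one call and let $\bar g(v)=\mathbb E\,g(v,z)$. Integrate the gradient of $\ell$ along the relevant segment, which consists of $3s$-sparse vectors. By Minkowski's inequality, $g(v,z)-g(v',z)$ has standard deviation at most $\sqrt\tau\|v-v'\|_1\le\sqrt{2s\tau}\|v-v'\|_2$.

Call a block bad for $(v,v')$ if its estimate of $\bar g(v)-\bar g(v')$ has error greater than $\beta\|v-v'\|_2$. Blocks have size at least $n/(4M)$, so each is bad with probability at most $1/16$. By Hoeffding's inequality, every pair has at most $M/4$ bad blocks, except with probability $|\mathcal N|^2e^{-M/15}\le\zeta/4$.

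On this event, the minimizer of $\bar g$ over $\mathcal N$ has score at least $-M/4$. By Lemma 1, the selected point $\hat v$ has score at least $-M/4-M/15$, except with probability $\zeta/4$. So for each $v'$, some block is neither bad for $(\hat v,v')$ nor counted in the score for this pair. Hence
$$\bar g(\hat v)\le\bar g(v')+2\beta\|\hat v-v'\|_2\qquad\text{for all }v'\in\mathcal N.\tag{4}$$

The gradient $\nabla L(w^*)$ vanishes on the support of $w^*$. Assumption 1 therefore gives $\frac\mu2\|w^*\|_2^2\le\Delta$. It also shows that rounding $w^*$ toward zero yields $\tilde w\in\mathcal N$ with $L(\tilde w)\le L^*+\tau s/(2\mu n)$.

Let $r_1=\|v^1-\tilde w\|_2$ and $r_2=\|v^2-v^1\|_2$. Strong convexity and (4) for the first call give
$$L\Big(\frac{v^1+\tilde w}2\Big)\le L(\tilde w)+\beta r_1-\frac\mu8r_1^2.$$
Now apply (4) to the second call with $v'=\tilde w$, using $\|v^2-\tilde w\|_2\le r_1+r_2$. This gives
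$$L(w)-L(\tilde w)\le3\beta r_1-\frac\mu{16}r_1^2+2\beta r_2-\frac\mu{16}r_2^2\le\frac{52\beta^2}\mu.$$
Substituting $\beta$ and $M$ proves the theorem. ∎

### A.2 Proofs of the Lower Bounds

Condition (1) makes $s$, $d$ and $n$ larger than any fixed constant, and we use this freely. Set
$$t=\min\{\tfrac14\log\tfrac1\delta,\ 2^{-26}s\},\qquad k=\lfloor\min\{\kappa s/1024,\ s^2/t\}\rfloor,\qquad b=\Big\lfloor\frac{\log d}{24}\Big\rfloor,$$
$$m=\Big\lfloor\frac{b\sqrt{k/t}}{112}\Big\rfloor,\qquad m'=\Big\lfloor\frac{s\log d}{2000}\Big\rfloor,\qquad p=\frac{mt}{e^5n\epsilon},\qquad p'=\frac{m'}{e^5n\epsilon},\qquad a=\sqrt{\frac{\tau p}2}.$$
Then $t\ge1$ and $s/1024\le k\le s^2$. Hence $k/t\ge2^{16}$ and $m\ge2b$. Also $mt\le bs/112\le m'$, so $p\le p'\le e^{-5}$. Finally, $kt=\Theta(\min\{\kappa s\log\frac1\delta,s^2\})$, which gives
$$p=\Theta\Big(\frac{\log d}{n\epsilon}\min\Big\{\sqrt{\kappa s\log\tfrac1\delta},\ s\Big\}\Big).\tag{5}$$

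We need two lemmas. The first transfers privacy from datasets to distributions.

**Lemma 4.** Let $\mathcal A$ be $(\epsilon,\delta)$-DP, let $y\ge1$, and let $\mathcal D,\mathcal D'$ have total variation distance at most $y/(e^5n\epsilon)$. Let $w$ and $w'$ be the outputs of $\mathcal A$ on $n$ samples from $\mathcal D$ and $\mathcal D'$. For every function $\phi$ with values in $[0,1]$,
$$\mathbb E\phi(w)\le e^y\,\mathbb E\phi(w')+\frac y\epsilon e^y\delta+e^{-4y}.$$

*Proof.* Couple the two samples so that the number $J$ of differing records is binomial with mean at most $e^{-5}y/\epsilon$. The Chernoff bound gives $\Pr(J>y/\epsilon)\le e^{-4y/\epsilon}\le e^{-4y}$. When $J\le y/\epsilon$, apply Definition 1 a total of $J$ times. This costs a factor $e^{J\epsilon}$ and an additive term of at most $Je^{J\epsilon}\delta$. ∎

Let $Q=\lfloor\sqrt d\rfloor$. Fix $sQ$ disjoint subsets of $[d]$, each of size $\lfloor d^{1/4}\rfloor$, and call them *cells*. Arrange the cells in $s$ rows of length $Q$. A *word* is a set of $s$ cells, one from each row.

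**Lemma 5.** There is a family $\mathcal V$ of $5\cdot200^{m'}$ words with the following property. For every set $\Gamma$ of at most $s^2$ cells, there are pairwise disjoint sets $A_v\subseteq v$, for $v\in\mathcal V$, such that $|(v\cap\Gamma)\setminus A_v|\le s/16$ for every $v$.

*Proof.* Draw the words independently and uniformly, and note that $|\mathcal V|\le d^{s/200}$. Fix $l\le64s$ of them and reveal their $ls$ cells one at a time. Each cell repeats an earlier one with conditional probability at most $64s/Q\le128d^{-1/4}$. So the probability that some $l$ words have at least $ls/32$ repeats is at most
$$\big(d^{1/200}\cdot2\cdot(128d^{-1/4})^{1/32}\big)^{ls}\le3^{-l}.$$
The sum over $l$ is less than $1$. We may therefore fix $\mathcal V$ so that any $l\le64s$ of its words cover at least $\frac{31}{32}sl$ cells.

Given $\Gamma$, let $\mathcal L=\{v\in\mathcal V:|v\cap\Gamma|>s/16\}$. Any $64s$ words of $\mathcal L$ would cover at most $s^2+60s^2<62s^2$ cells. Hence $|\mathcal L|<64s$. By Hall's theorem, the words $v\in\mathcal L$ have pairwise disjoint subsets $A_v$ of size $\lfloor31s/32\rfloor\ge15s/16$. For all other words take $A_v=\emptyset$. ∎

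**Proof of Theorem 4.**

*Step 1: the loss.* For $Y\subseteq\mathcal V$, define
$$U_Y=\Big\{u\in[-1,1]^d:\ \sum_{c\in v}\|u_c\|_\infty\le\frac s{16}\ \text{ for all }v\in Y\Big\},$$
$$f_Y(w)=\max_{u\in U_Y}\Big\{a\langle u,w\rangle-\frac{a^2}\gamma\|u\|_2^2\Big\}.$$
The set $U_Y$ is convex and contains $[-\frac1{16},\frac1{16}]^d$. The function $f_Y$ is the conjugate of a $\frac2\gamma$-strongly convex function with domain $aU_Y$. It is therefore convex and $\frac\gamma2$-smooth, with $\|\nabla f_Y\|_\infty\le a$. Also $f_Y\ge0=f_Y(0)$.

A record is a null symbol $\bot$, a vector $x\in\{\pm1\}^d$, or a set $Y\subseteq\mathcal V$. Let $\ell(w,z)=\frac\mu2\|w\|_2^2+g(w,z)$, where
$$g(w,\bot)=0,\qquad g(w,x)=-\frac a{4p}\langle x,w\rangle,\qquad g(w,Y)=\frac1{p'}f_Y(w).$$

*Step 2: a random distribution.* Draw $\theta\in[-1,1]^d$ with the values $(1+\theta_j)/2$ i.i.d. $\mathrm{Beta}(b,b)$. Given $\theta$, draw independent vectors $x_1,\dots,x_m\in\{\pm1\}^d$, each with independent coordinates and mean $\theta$. Independently draw $Y_1,\dots,Y_{m'}$, each containing every word of $\mathcal V$ independently with probability $1/200$.

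Let $\mathcal D$ put mass $p/m$ on each $x_i$, mass $p'/m'$ on each $Y_i$, and the remaining mass on $\bot$. Write $\bar x=\frac1m\sum_ix_i$ and $\bar f=\frac1{m'}\sum_if_{Y_i}$. Then
$$L(w)=\frac\mu2\|w\|_2^2+\bar f(w)-\frac a4\langle\bar x,w\rangle.$$
For every draw, $L$ is $\mu$-strongly convex and $(\mu+\gamma/2)$-smooth on $\mathbb R^d$, and $\mu+\gamma/2\le\gamma$. Moreover,
$$\mathbb E\,G(z)^2\le\frac{a^2}{16p}+\frac{a^2}{p'}\le\tau,\qquad L(0)-L^*\le\frac{a^2s}{32\mu}\le\frac{\tau s}\mu.$$
So Assumptions 1 and 2 hold. In the remaining steps, probabilities include the draw of $\mathcal D$.

*Step 3: a good sparse comparator exists.* Each word belongs to all of the $Y_i$ with probability $200^{-m'}$, independently of the other words. So some word $v$ belongs to all of them, except with probability $e^{-5}$.

A $\mathrm{Beta}(b,b)$ variable is the median of $2b-1$ independent uniform variables. It therefore exceeds $7/8$ with probability at least $8^{-b}$. When this happens for coordinate $j$, Markov's inequality gives $\bar x_j\ge1/2$ with probability at least $1/2$. Thus the independent events $\{\bar x_j\ge1/2\}$ each have probability at least $16^{-b}\ge d^{-1/8}$. Every cell $c$ then contains such a coordinate $j(c)$, except with probability $d\exp(-\lfloor d^{1/4}\rfloor d^{-1/8})\le0.01$.

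Let $w^\circ=\eta\sum_{c\in v}e_{j(c)}$ with $\eta=a/(16\mu)$. The constraint for $v$ gives $f_{Y_i}(w^\circ)\le a\eta s/16$ for every $i$. Therefore
$$L^*\le L(w^\circ)\le\frac{\mu s\eta^2}2+\frac{a\eta s}{16}-\frac{a\eta s}8=-\frac{a^2s}{512\mu}.\tag{6}$$

*Step 4: the largest coordinates pay the penalty.* For a vector $w$, let $T$ index its $k$ largest entries in magnitude, with ties broken by index. Let $\Gamma$ be the set of cells that meet $T$. Take the sets $A_v$ from Lemma 5, chosen as a fixed function of $\Gamma$.

For $Y\subseteq\mathcal V$, obtain $T_Y$ from $T$ by deleting all coordinates in the cells of $\bigcup_{v\in Y}A_v$. By Lemma 5, the vector $\mathrm{sign}(w_{T_Y})$ belongs to $U_Y$. Define $\varphi(w,Y)=\|w_{T\setminus T_Y}\|_1/\|w_T\|_1$, with $\varphi(0,Y)=0$. Then
$$f_Y(w)\ge a(1-\varphi(w,Y))\|w_T\|_1-a^2k/\gamma.$$
The sets $A_v$ are disjoint. So for fixed $w$, a random $Y$ deletes each coordinate with probability at most $1/200$, and $\mathbb E_Y\varphi(w,Y)\le1/200$.

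From now on, $w$ is the output of the algorithm. Fix $i$ and form $\mathcal D'$ by replacing $Y_i$ with an independent copy. The output under $\mathcal D'$ is independent of $Y_i$. The two distributions are within total variation distance $p'/m'$. Condition on all draws that define $\mathcal D$ and $\mathcal D'$, apply Lemma 4 with $y=1$ to $\varphi(\cdot,Y_i)$, and then average. This gives
$$\mathbb E\varphi(w,Y_i)\le\frac e{200}+\frac{e\delta}\epsilon+e^{-4}\le0.04.$$
By Markov's inequality, the average of $\varphi(w,Y_i)$ over $i$ is at most $1/2$, except with probability $0.08$. In that case,
$$\bar f(w)\ge\frac a2\|w_T\|_1-\frac{a^2k}\gamma.\tag{7}$$

*Step 5: the other coordinates also pay.* Let $r=w_{T^c}$. We claim that some $u\in[-1,1]^d$ has $\|u\|_2^2\le k$ and $\langle u,w\rangle\ge\sqrt k\|r\|_2$. This is trivial if $r=0$. If $r\ne0$ and $\sqrt k\|r\|_\infty\le\|r\|_2$, take $u=\sqrt k\,r/\|r\|_2$. Otherwise take $u=\mathrm{sign}(w_T)$, which works because $\|w_T\|_1\ge k\|r\|_\infty\ge\sqrt k\|r\|_2$.

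Since $u/16$ belongs to every $U_Y$, we always have
$$\bar f(w)\ge\frac a{16}\sqrt k\,\|r\|_2-\frac{a^2k}\gamma.\tag{8}$$

*Step 6: the other coordinates earn little.* Let $\hat r=r/\|r\|_2$, with $\hat r=0$ if $r=0$. Fix $i$ and form $\mathcal D'$ by redrawing $x_i$ given $\theta$. Given $\theta$, the output under $\mathcal D'$ is independent of $x_i$. By Hoeffding's inequality, the corresponding vector $\hat r'$ satisfies $\Pr(\langle x_i-\theta,\hat r'\rangle>\sqrt{10t})\le e^{-5t}$.

The two distributions are within total variation distance $p/m$. Apply Lemma 4 with $y=t$, conditionally as in Step 4, and take a union bound over $i$:
$$\Pr\big(\langle\bar x-\theta,\hat r\rangle>\sqrt{10t}\big)\le2me^{-4t}+\frac{mt}\epsilon e^t\delta\le0.01.$$
To verify the last inequality, recall that $m\le mt\le s\log d\le n\epsilon$. The second term is at most $n\delta^{3/4}\le n^{-1/2}$. The first term is at most $2\max\{1/n,\ se^{-2^{-24}s}\log d\}$, which is small because $s\ge C_0\log\log d$.

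The output depends on $\theta$ only through $x_1,\dots,x_m$. So, given these vectors and $w$, the coordinates of $\theta$ are independent, with means $\frac m{m+2b}\bar x_j$ and variances at most $1$. By Chebyshev's inequality, except with probability $0.01$,
$$\langle\theta,\hat r\rangle\le\frac m{m+2b}\langle\bar x,\hat r\rangle+10.$$
When both events hold, $\frac{2b}{m+2b}\langle\bar x,\hat r\rangle\le\sqrt{10t}+10\le14\sqrt t$. Since $m\ge2b$, this gives
$$\langle\bar x,r\rangle\le\frac{14m\sqrt t}b\|r\|_2\le\frac{\sqrt k}8\|r\|_2.\tag{9}$$

*Step 7: conclusion.* The failure probabilities sum to less than $1/4$. Average (7) and (8), and then use (9) and $\|\bar x\|_\infty\le1$:
$$\bar f(w)\ge\frac a4\Big(\|w_T\|_1+\frac{\sqrt k}8\|r\|_2\Big)-\frac{a^2k}\gamma\ge\frac a4\langle\bar x,w\rangle-\frac{a^2k}\gamma.$$
Hence $L(w)\ge-a^2k/\gamma\ge-a^2s/(1024\mu)$. Together with (6), this yields
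$$L(w)-L^*\ge\frac{a^2s}{1024\mu}=\frac{\tau sp}{2048\mu}.\tag{10}$$
This holds with probability at least $3/4$ for a random $\mathcal D$, and hence for some fixed $\mathcal D$. Substituting (5) proves the theorem. ∎

**Proof of Remarks 3 and 4.** Steps 3 to 7 give the inequality in (10) for every $a>0$. Taking $a=Gp$ makes $G(z)\le G$ for every record, which proves Remark 3.

For Remark 4, build the instance with smoothness parameter $p'\gamma$ in place of $\gamma$. Its condition number parameter is $\kappa'=p'\kappa$, where $p'=\Theta(s\log d/(n\epsilon))$. Each individual loss then has smoothness at most $\mu+\gamma/2\le\gamma$. ∎

**Proof of Theorem 5.** Use the same construction and keep $m$ unchanged. Take $p=p'$, $a=\sqrt{\tau p'/2}$ and $k=\lfloor s\min\{\kappa/1024,s\}\rfloor$. The output is $k$-sparse, so $r=0$ and (9) holds trivially. Step 6 was the only step that needed the original value of $p$. Hence (10) holds with $p'=\Theta(s\log d/(n\epsilon))$ in place of $p$.

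Privacy is now used only in Step 4. When $\epsilon=1$, the samples from $\mathcal D$ and $\mathcal D'$ in that step can be coupled to agree, except with probability $np'/m'=e^{-5}$. So $\mathbb E\varphi(w,Y_i)\le1/200+e^{-5}\le0.04$ for every algorithm, private or not. ∎

### A.3 Proof of the Non-private Bound

**Proof of Theorem 6.** The function $\psi$ is finite and convex, since $w_j^2/\pi_j$ is jointly convex. It satisfies $\psi(w)\ge\frac\mu2\|w\|_2^2$, with equality for $s$-sparse $w$. We first show that it is strongly convex in the $\ell_1$ norm.

Let $\pi,\pi'$ be feasible weights, and put $\bar\pi_j=((\pi_j^q+\pi_j'^q)/2)^{1/q}$. Then $\bar\pi$ is feasible, and $\sum_j\bar\pi_j\le d^{1-1/q}s^{1/q}\le es$. Let $\nu=2q/(q+1)\in(1,2)$. For all $w,w'$ and $j$,
$$\frac{\bar\pi_j}2\Big(\frac{w_j^2}{\pi_j}+\frac{w_j'^2}{\pi_j'}\Big)\ge\Big(\frac{|w_j|^\nu+|w_j'|^\nu}2\Big)^{2/\nu}\ge\Big(\frac{w_j+w_j'}2\Big)^2+(\nu-1)\Big(\frac{w_j-w_j'}2\Big)^2.$$
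The first step is Hölder's inequality. The second is the two-point inequality, valid for $1\le\nu\le2$ (see [7]).

Divide by $\bar\pi_j$, sum over $j$, apply Cauchy–Schwarz, and take the infimum over $\pi,\pi'$. We obtain
$$\frac{\psi(w)+\psi(w')}2\ge\psi\Big(\frac{w+w'}2\Big)+\frac\alpha8\|w-w'\|_1^2,\qquad\alpha=\frac\mu{es(2\log d+1)}.$$
So $\psi$ is $\alpha$-strongly convex in $\ell_1$.

We finish with the stability argument of [28]. Let $F(w)=\psi(w)+\mathbb E\,g(w,z)$, let $\hat F$ be its empirical version, and let $\hat w$ minimize $\hat F$. Let $\hat w^{(i)}$ be the minimizer after $z_i$ is replaced by an independent copy $z_i'$. Strong convexity gives $\|\hat w-\hat w^{(i)}\|_1\le(G(z_i)+G(z_i'))/(\alpha n)$. Therefore
$$\mathbb E\,F(\hat w)-\min F\le\mathbb E[F(\hat w)-\hat F(\hat w)]=\frac1n\sum_i\mathbb E[g(\hat w^{(i)},z_i)-g(\hat w,z_i)]\le\frac{2\tau}{\alpha n}.$$
Since $L\le F$ and $L(w^*)=F(w^*)$, the excess risk of $\hat w$ is at most the nonnegative variable $F(\hat w)-\min F$. Markov's inequality completes the proof. ∎
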